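# A GENERALIZED PROXIMAL LINEARIZED ALGORITHM IN A CHANGING ENVIRONMENT WITH APPLICATION TO THE TOTAL ADJUSTMENT COST OF THE FIRM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal linearized algorithm with a quasi distance is studied when the objective changes at every iteration. The objective of period $k$ is $g_k-h_k-\langle p_k,\cdot\rangle$ on a fixed bounded subset of $\mathbb R^n$. Here $g_k$ is bounded and may be nonconvex or discontinuous, the functions $h_k$ are convex and uniformly Lipschitz, and the prices $p_k$ are bounded. Only the prices are random, and the quasi distances are uniformly equivalent to the Euclidean distance. Let $V\in[1,T]$ bound the expected total variation of the data over $T$ periods, in the Lipschitz seminorm. The usual descent estimate bounds the expected total cost of changes by $O(\sqrt{VT})$. We prove the bound $O(V^{2/3}T^{1/3})$ when the prices have uniformly bounded densities. We prove the bound $O(V\log(2T/V))$ under a density condition weighted by the size of the shocks, which holds when one independent random vector with bounded density is added to the whole price path. The constants depend on the dimension. No nondegeneracy, Kurdyka-Łojasiewicz inequality or independence over time is assumed. All three orders are attained by a single-product firm with hiring and firing costs.

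**Keywords:** Proximal point algorithm, DC functions, quasi distance, time-varying optimization, adjustment costs.

**MSC[2020]:** 90C26, 90C31, 65K10, 49J52, 91B38

## 1. Introduction

Linearizing the concave part of the objective is a basic device for minimizing a difference of convex (DC) functions; see Pham Dinh and Le Thi [1] and, for a proximal version, Sun et al. [2]. When the regularization term is a quasi distance, a proximal step also describes an agent who weighs the advantages of a change against an asymmetric cost of changing [3, 4]. Souza, Oliveira and Soubeyran [5] combined these two ideas. They proved that the cluster points of their algorithm are critical, and they interpreted the iterates as the successive sizes of a firm which hires and fires under increasing returns. Their objective is fixed, and they list a changing environment among the directions for further work.

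If prices and technologies keep moving, the firm need not have a limit. The question becomes how much it pays to follow them. Suppose that the data vary by a total amount $V\ge1$ over $T$ periods. For uniformly strongly convex problems, the Euclidean proximal step is a contraction and the total adjustment is $O(V)$. For nonconvex problems, the descent inequality gives only $O(\sqrt{VT})$. This allows an unbounded amount of hiring and firing in response to a bounded change of the environment.

Earlier work obtains better estimates from additional structure. Tracking results use strong convexity, strong regularity along a solution path, or a contracting potential [6, 7, 8]. Comparative statics with adjustment costs use order structure [9]. For slowly driven gradient flows, Agostiniani and Rossi [10] prove compactness when the energy is smooth and its critical points are isolated. The Kurdyka-Łojasiewicz approach [11, 12], the worst-case rates for the DC algorithm [13, 14] and the results on generic tilts of semialgebraic functions [15] concern a fixed objective.

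The closest results that we know are the stability estimates of Agarwal et al. [16] and of Suggala and Netrapalli [17]. They show that a random linear term makes the *global* minimizer of a nonconvex function move slowly on average. Their arguments use global optimality. A local method can lag, follow a branch of critical points until it disappears, and run through hysteresis cycles.

We determine the worst-case order of the total adjustment of the algorithm of [5] in three classes of environments. The standing assumptions are a fixed bounded feasible set, deterministic technologies, bounded prices, uniformly Lipschitz convex functions $h_k$, and quasi distances uniformly equivalent to the norm. For $1\le V\le T$, the orders are as follows.

| Prices | Expected total adjustment |
|---|---|
| arbitrary | $\sqrt{VT}$ |
| bounded density in each period | $V^{2/3}T^{1/3}$ |
| bounded initial density and bounded shock-weighted densities | $V\log(2T/V)$ |

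The first line is elementary. The other two are our main result (Theorem 2), and Theorem 5 shows that no line can be improved. In the third case the algorithm achieves, up to a logarithm, the order of the strongly convex case. This holds simultaneously for all starting points, subgradients and admissible quasi distances. Since $g_k$ need not be convex or continuous, setup costs and indivisible workers are allowed.

The proof combines a covering of the approximate critical points, which follows the method of Ewald, Larman and Rogers [18], with a bound on the energy that the environment can supply along a loop of the iterates. The constants obtained grow at least exponentially with $n$. For the special case of a fixed price path with a random offset, we remove the logarithm for the single-product DC firm, but we do not know whether it is needed when $n\ge2$.

Section 2 contains the tools from convex analysis. Section 3 introduces the algorithm and proves the upper bounds, and Section 4 extends them to inexact steps. Section 5 treats the firm and proves the lower bounds. Open questions are collected in Section 6.

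## 2. Preliminaries

We write $B$ for the closed Euclidean unit ball of $\mathbb R^n$, $\operatorname{vol}$ for Lebesgue measure, and $\operatorname{Lip}_S(u)$ for the Lipschitz constant of $u$ on $S$. The oscillation of $u$ on $S$ is $\sup_S u-\inf_S u$.

### 2.1. Subdifferential theory.

For a convex function $\varphi:\mathbb R^n\to\mathbb R$ and $t\ge0$, let

$$\partial_t\varphi(x)=\{u:\ \varphi(y)\ge\varphi(x)+\langle u,y-x\rangle-t\quad\forall y\in\mathbb R^n\},\qquad \partial\varphi=\partial_0\varphi .$$

**Proposition 1.** *For $t>0$, the set $\partial_t\varphi(x)$ is compact and convex, and its support function is*

$$v\mapsto\inf_{s>0}\frac{\varphi(x+sv)-\varphi(x)+t}{s}.$$

*Proof.* See [19, Section 23]. □

**Proposition 2.** *If $W\subset\mathbb R^n$ is compact and convex with nonempty interior, and $c$ is its centroid, then $-(W-c)\subset n(W-c)$. Hence $W-W\subset(n+1)(W-c)$.*

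*Proof.* This is Minkowski's theorem on the centroid; see [20]. □

### 2.2. Difference of convex functions.

Let $G,H:\mathbb R^n\to\mathbb R$ be convex, put $\varphi=G+H$, and suppose that $\varphi-\frac12\|\cdot\|^2$ is convex. Fix $t>0$ and define

$$M(x)=\{v:\varphi(x+v)+\varphi(x-v)-2\varphi(x)\le t\},\qquad K(x)=\{u:\langle u,v\rangle\le t\ \ \forall v\in M(x)\}.$$

Both sets are symmetric convex bodies, and $M(x)\subset\sqrt t\,B$. They do not change when an affine function is subtracted from $\varphi$. We say that $\varphi$ is *normalized at $x$* if $\varphi\ge0=\varphi(x)$. In that case $\varphi\le t$ on $x+M(x)$.

The next three propositions are a functional form of the covering by Macbeath regions in [18]. That method was applied to DC functions in [21, 22], and the use of polar regions is close to [23]. We include proofs because we need approximate subgradients and control of the function values.

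**Proposition 3.** *If $y\in x+\frac12M(x)$, then $\frac14M(x)\subset M(y)\subset2M(x)$.*

*Proof.* Normalize $\varphi$ at $x$. If $v\in\frac12M(x)$, then $y\pm v\in x+M(x)$, so $\varphi(y+v)+\varphi(y-v)-2\varphi(y)\le2t$. By convexity, $v/2\in M(y)$.

Now let $v\in M(y)$ and $z=2x-y$. Since $y-x\in\frac12M(x)$, we have $\varphi(y)+\varphi(z)\le t/2$. Therefore

$$\varphi(x+\tfrac v2)+\varphi(x-\tfrac v2)\le\tfrac12\big(\varphi(y+v)+\varphi(y-v)\big)+\varphi(z)\le\tfrac t2+\varphi(y)+\varphi(z)\le t.\qquad\square$$

**Proposition 4.** *There are finitely many points $x_i\in B$ such that the sets $x_i+\frac12M(x_i)$ cover $B$ and*

$$\sum_i\operatorname{vol}K(x_i)\le\big(288(n+1)^2\big)^n\operatorname{vol}\partial_t\varphi(B).$$

*Proof.* Choose a maximal family of points $x_i\in B$ for which the sets $x_i+\frac1{18}M(x_i)$ are pairwise disjoint. It is finite, because the sets $M(x)$, $x\in B$, contain a common ball about the origin. Write $M_i=M(x_i)$ and $K_i=K(x_i)$.

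For $x\in B$, some point $y$ lies both in $x+\frac1{18}M(x)$ and in one of the sets $x_i+\frac1{18}M_i$. Proposition 3 gives $M(x)\subset4M(y)\subset8M_i$, so $x\in x_i+\frac12M_i$.

Let $W_i=\partial_t\varphi(x_i)$. We claim that $K_i\subset W_i-W_i$. Normalize $\varphi$ at $x_i$ and take $v$ on the boundary of $M_i$, so that $\varphi(x_i+v)+\varphi(x_i-v)=t$. The quotient in Proposition 1 is at least $\varphi(x_i+v)$. For $s\ge1$ this follows from convexity, and for $s\le1$ the quotient is at least $t$. Adding the same estimate for $-v$, the support function of $W_i-W_i$ at $v$ is at least $t$. That of $K_i$ is at most $t$, which proves the claim.

By Proposition 2, $W_i$ contains a translate $c_i+K_i/(n+1)$. Put $U_i=c_i+K_i/(2n+2)$. It suffices to show that a point $u$ belongs to at most $(144(n+1))^n$ of the sets $U_i$. Let

$$\psi=\varphi-\langle u,\cdot\rangle-\min(\varphi-\langle u,\cdot\rangle),\qquad S=\{\psi\le3t\},$$

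and suppose that $u\in U_i$. Then $\psi(x_i)\le t$, and hence $x_i+M_i\subset S$. For $z\in K_i$ we have $u+z/(2n+2)\in W_i$. Thus every $y\in S$ satisfies

$$3t\ge\psi(y)\ge\frac{\langle z,y-x_i\rangle}{2n+2}-t .$$

By the bipolar theorem, $S\subset x_i+8(n+1)M_i$. So the disjoint sets $x_i+\frac1{18}M_i$ with $u\in U_i$ lie in $S$, and each has volume at least $(144(n+1))^{-n}\operatorname{vol}S$. This bounds their number. □

**Proposition 5.** *There is an integer-valued Borel function $\nu\ge0$ on $\mathbb R^n$, with $\int\nu\le C_n\operatorname{vol}\partial_t\varphi(B)$ and $C_n$ depending only on $n$, which has the following property. For every $p$, the set*

$$Z_t(p)=\{x\in B:\ p\in\partial_tG(x)-\partial_tH(x)\}$$

*is covered by $\nu(p)$ sets of diameter at most $\sqrt t$, on each of which $G-H-\langle p,\cdot\rangle$ has oscillation at most $10t$.*

*Proof.* Let $E_i=x_i+\frac12M_i$ be the sets of Proposition 4. They have diameter at most $\sqrt t$. Fix $\xi_i\in\partial G(x_i)$ and $w_i\in\partial H(x_i)$. Let $\tilde G,\tilde H$ be $G,H$ minus the corresponding affine supports at $x_i$. Both take values in $[0,t]$ on $x_i+M_i$.

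If $y\in E_i$, $\xi\in\partial_tG(y)$ and $v\in M_i$, then

$$\langle\xi-\xi_i,v/2\rangle\le\tilde G(y+v/2)-\tilde G(y)+t\le2t .$$

Hence $\xi-\xi_i\in4K_i$, and the same argument applies to $H$. Therefore $E_i$ can meet $Z_t(p)$ only if

$$p\in\xi_i-w_i+8K_i. \tag{1}$$

Let $\nu(p)$ be the number of indices satisfying (1). Then $\int\nu=8^n\sum_i\operatorname{vol}K_i$. For such an index, $G-H-\langle p,\cdot\rangle$ differs by a constant from

$$\tilde G-\tilde H-\langle p-\xi_i+w_i,\cdot-x_i\rangle,$$

whose absolute value on $E_i$ is at most $t+4t$. □

### 2.3. Quasi distance.

A quasi distance on a set $X$ is a map $q:X\times X\to\mathbb R_+$ which satisfies the triangle inequality and for which $q(x,y)=q(y,x)=0$ exactly when $x=y$. It need not be symmetric. We fix $0<\alpha\le\beta$ and use the following assumption from [3, 5].

**Condition 1:** $\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|$ for all $x,y\in X$.

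## 3. Generalized proximal linearized algorithm in a changing environment

Let $X\subset\mathbb R^n$ be nonempty and bounded. After a change of units, $X\subset B$. Fix $L,P>0$ and $0<\lambda_-\le\lambda_+$. The objective of period $k\ge0$ is

$$f_k(x)=g_k(x)-h_k(x)-\langle p_k,x\rangle,\qquad x\in X .$$

We assume throughout that:

- **(A1)** $g_k:X\to\mathbb R$, and $g_0$ has oscillation at most $L$;
- **(A2)** $h_k:\mathbb R^n\to\mathbb R$ is convex, and $\operatorname{Lip}_{2B}(h_k)\le L$;
- **(A3)** $\|p_k\|\le P$, and the following *shocks* are finite for $k\ge1$:

$$\delta_k=\|p_k-p_{k-1}\|+\operatorname{Lip}_X(g_k-g_{k-1})+\operatorname{Lip}_{2B}(h_k-h_{k-1}).$$

Thus every $g_k$ is bounded, and $f_k-f_{k-1}$ is $\delta_k$-Lipschitz on $X$. We write $V_T=\sum_{1\le k<T}\delta_k$.

**Algorithm 1**

Step 1: Choose $x^0\in X$ and set $k=0$.

Step 2: Choose $w^k\in\partial h_k(x^k)$, $\lambda_k\in[\lambda_-,\lambda_+]$, and a quasi distance $q_k$ satisfying Condition 1.

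Step 3: Let $x^{k+1}$ minimize over $X$ the function

$$Q_k(y)=g_k(y)-\langle w^k+p_k,y-x^k\rangle+\frac1{2\lambda_k}q_k^2(x^k,y). \tag{2}$$

Increase $k$ by one and go to Step 2.

**Remark 1.** A minimizer exists if $X$ is compact and $g_0$ is lower semicontinuous. With constant convex data, this is the algorithm of [5]. We call any sequence produced in this way a *run*. All the choices in a run may depend on the whole price path, including its future.

We measure the activity of period $k$ by

$$\Delta_k=f_k(x^k)-f_k(x^{k+1}),\qquad\varepsilon_k=\sqrt{\Delta_k}.$$

Put $a=\alpha^2/(2\lambda_+)$ and $b=\beta^2/(2\lambda_-)$.

**Proposition 6.** *With $\theta=1$, every run satisfies*

$$\Delta_k\ge\frac{q_k^2(x^k,x^{k+1})}{2\lambda_+}\ge a\|x^{k+1}-x^k\|^2, \tag{3}$$

$$g_k(y)\ge g_k(x^k)+\langle w^k+p_k,y-x^k\rangle-b\|y-x^k\|^2-\theta\Delta_k\qquad\forall y\in X. \tag{4}$$

*Proof.* The subgradient inequality for $h_k$ gives

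$$\Delta_k\ge Q_k(x^k)-Q_k(x^{k+1})+\frac1{2\lambda_k}q_k^2(x^k,x^{k+1}). \tag{5}$$

Since $Q_k(x^{k+1})\le Q_k(x^k)$, we get (3). Moreover, $Q_k(y)\ge Q_k(x^{k+1})\ge g_k(x^k)-\Delta_k$, which gives (4). □

So $\varepsilon_k$ controls both the cost of the change, by (3), and the failure of $x^k$ to be critical for $f_k$, by (4). These two inequalities are the only properties of runs used in this section. We keep a general $\theta\ge1$ for use in Section 4. From now on, $C$ denotes constants depending only on $n,a,b,\theta,L,P$.

**Proposition 7.** *Every run satisfies $\sum_{k<T}\Delta_k\le3L+2P+2V_T$.*

*Proof.* Let $e_k=f_k(x^k)-\inf_Xf_k$. Since $X$ has diameter at most 2, we have $e_0\le3L+2P$ and $e_{k+1}\le e_k-\Delta_k+2\delta_{k+1}$. Sum over $k<T-1$ and use $\Delta_{T-1}\le e_{T-1}$. □

We say that period $k$ has *size $r$* if $r/2<\varepsilon_k\le r$. The *variation* of an integer interval $[j,l]$ is $\sum_{j<k\le l}\delta_k$. The next proposition is the key step. It bounds the number of periods of size $r$ in an interval of variation at most $2r$, however long the interval is.

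**Proposition 8.** *For each $m\ge0$ and $0<r\le1$, there is a Borel function $N_{m,r}\ge0$ on $\mathbb R^n$, determined by $g_m,h_m,r$ and the fixed constants, such that*

$$\int N_{m,r}(p)\,dp\le C \tag{6}$$

*and the following holds. For every price path, every run, and every finite integer interval $I\ni m$ of variation at most $2r$, at most $N_{m,r}(p_m)$ periods of $I$ have size $r$.*

*Proof.* Put

$$\gamma=\max\{1,4/\sqrt a\},\qquad t=(1+\theta\gamma^2)r^2,\qquad c=b+1 .$$

Call $k\in I$ *slow* if $\varepsilon_k\le\gamma r$, and *fast* otherwise. By (3),

$$\|x^{k+1}-x^k\|\le\frac{\gamma r}{\sqrt a}\quad(k\text{ slow}),\qquad\|x^{k+1}-x^k\|\le\frac{\Delta_k}{4r}\quad(k\text{ fast}). \tag{7}$$

*(a) The slow iterates fall into few classes.* Let $G$ be the supremum of all affine functions which lie below $g_m+c\|\cdot\|^2$ on $X$ and whose slope has norm at most $L+P+2c$. Since $g_m$ is bounded, $G$ is finite, convex and $(L+P+2c)$-Lipschitz. Let $H=h_m+c\|\cdot\|^2$, and let $\nu$ be the function of Proposition 5.

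The function $G+H$ is $C$-Lipschitz on $2B$, and $t\le C$. Hence $\partial_t(G+H)(B)\subset CB$, and $\int\nu\le C$.

Let $k\in I$ be slow and write $x=x^k$. Put $\eta=\operatorname{Lip}_{2B}(h_k-h_m)$. The convex function

$$y\mapsto h_m(y)+\eta\|y-x\|-\langle w^k,y\rangle$$

has a local minimum at $x$. By the sum rule, there is $w\in\partial h_m(x)$ with $\|w-w^k\|\le\eta$. We also have

$$\eta+\operatorname{Lip}_X(g_k-g_m)+\|p_k-p_m\|\le2r,\qquad 2r\|y-x\|\le\|y-x\|^2+r^2 .$$

Consequently, (4) gives

$$g_m(y)\ge g_m(x)+\langle w+p_m,y-x\rangle-c\|y-x\|^2-t\qquad\forall y\in X .$$

With $\xi=w+p_m+2cx$, this reads

$$g_m(y)+c\|y\|^2\ge g_m(x)+c\|x\|^2-t+\langle\xi,y-x\rangle\qquad\forall y\in X .$$

The right-hand side is one of the affine functions defining $G$. It follows that

$$\xi\in\partial_tG(x),\qquad 0\le g_m(x)+c\|x\|^2-G(x)\le t .$$

Since $w+2cx\in\partial H(x)$, we obtain $x\in Z_t(p_m)$.

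Write $\bar\nu=\nu(p_m)$. By Proposition 5, the slow periods of $I$ can be partitioned into at most $\bar\nu$ classes so that, for $j,l$ in the same class,

$$\|x^j-x^l\|\le\sqrt t,\qquad|f_m(x^j)-f_m(x^l)|\le11t. \tag{8}$$

If there is no slow period, there is nothing to count. So assume $\bar\nu\ge1$.

*(b) The decrease along a loop.* Let $j\le l$ belong to the same class, and set

$$D=\sum_{j\le k<l}\Delta_k,\qquad d=\max_{j\le k\le l}\|x^k-x^j\|,\qquad\omega=\sum_{j<k\le l}\delta_k\le2r .$$

The numbers $u_k=f_k(x^k)-f_k(x^j)$ satisfy $u_j=0$ and

$$u_{k+1}-u_k\le-\Delta_k+\delta_{k+1}d\qquad(j\le k<l).$$

Since $f_l-f_m$ is $2r$-Lipschitz, (8) gives $u_l\ge-11t-2r\sqrt t\ge-13t$. Therefore

$$D\le13t+\omega d. \tag{9}$$

To bound $d$, consider the real intervals with endpoints $\|x^k-x^j\|$ and $\|x^{k+1}-x^j\|$, for $j\le k<l$. They cover $(0,d)$. By (7), those of the fast periods have total length at most $D/(4r)$. By (7) and (8), those of any one class of slow periods lie in a single interval of length $\sqrt t+2\gamma r/\sqrt a\le Cr$. Using (9), we get

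$$d\le C\bar\nu r+\frac D{4r}\le C\bar\nu r+\frac{13t}{4r}+\frac d2 .$$

Thus $d\le C\bar\nu r$, and (9) becomes

$$D\le Cr^2+C\bar\nu r\omega. \tag{10}$$

*(c) Decomposition into loops.* Let $j_1$ be the first slow period of $I$, and $l_1$ the last period of its class. Let $j_2$ be the first slow period after $l_1$, and $l_2$ the last period of its class. Continue in this way.

The intervals $[j_i,l_i]$ are disjoint and contain all the slow periods. There are at most $\bar\nu$ of them, because the $j_i$ belong to different classes. Their variations add up to at most $2r$. Summing (10), and adding the terms $\Delta_{l_i}\le\gamma^2r^2$, gives

$$\sum_{k\in I\text{ slow}}\Delta_k\le C\bar\nu r^2 .$$

A period of size $r$ is slow and has $\Delta_k>r^2/4$. So we may take $N_{m,r}=C\nu$. □

We can now count the periods of a given size along an arbitrary path. No randomness is involved yet.

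**Theorem 1.** *Assume (A1)–(A3) and let $0<r\le1$. For every price path and every run, the number $n_T(r)$ of periods $k<T$ of size $r$ satisfies*

$$n_T(r)\le N_{0,r}(p_0)+\sum_{1\le k<T}\min\{1,\delta_k/r\}\,N_{k,r}(p_k). \tag{11}$$

*Moreover, for every $\tau>0$,*

$$n_T(r)\le\tau\,(1+V_T/r)+\#\{k<T:\ N_{k,r}(p_k)>\tau\}. \tag{12}$$

*Proof.* Let $s_0=0$. Let $s_{i+1}$ be the first index for which $[s_i,s_{i+1}]$ has variation greater than $r$, or $+\infty$ if there is none. The nonempty sets $I_i=[s_i,s_{i+1})\cap[0,T)$ partition the horizon. Each has variation at most $r$, and there are at most $1+V_T/r$ of them.

If $N_{m,r}(p_m)\le\tau$ for some $m\in I_i$, then $I_i$ contains at most $\tau$ periods of size $r$, by Proposition 8. Otherwise all the periods of $I_i$ are counted in the last term of (12). This proves (12).

For (11), the contribution of $I_0$ is at most $N_{0,r}(p_0)$. For $i\ge1$ with $s_i<T$, let $j_i$ be the largest index in $(s_{i-1},s_i]$ such that $\sum_{k=j_i}^{s_i}\delta_k>r$. Then $[j_i,s_i]$ has variation at most $r$, so $[j_i,s_i]\cup I_i$ has variation at most $2r$. By Proposition 8, the contribution of $I_i$ is at most $N_{m,r}(p_m)$ for each $m\in[j_i,s_i]$. Since $\sum_{m=j_i}^{s_i}\min\{1,\delta_m/r\}\ge1$, it is at most

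$$\sum_{m=j_i}^{s_i}\min\{1,\delta_m/r\}\,N_{m,r}(p_m).$$

The intervals $[j_i,s_i]$ are disjoint, and (11) follows. □

For a given price path, let $A_T$ be the supremum of $\sum_{k<T}\varepsilon_k$ over all runs. By (3), every run satisfies

$$\sum_{k<T}q_k(x^k,x^{k+1})\le\sqrt{2\lambda_+}\,A_T. \tag{13}$$

Expectations and integrals of suprema over runs are understood as outer ones. The proofs bound these suprema by Borel functions of the prices. We come to the main result.

**Theorem 2.** *Assume (A1)–(A3). Let the functions $g_k,h_k$ be deterministic, and let the prices be random with an arbitrary joint law. Suppose that $\mathbb EV_T\le V$, where $1\le V\le T$.*

*(i) In all cases, $\mathbb EA_T\le C\sqrt{VT}$.*

*(ii) If each $p_k$ has a density bounded by $\kappa$, then*

$$\mathbb EA_T\le C\kappa^{1/3}V^{2/3}T^{1/3}.$$

*(iii) Suppose that $p_0$ has a density bounded by $\kappa$, and that there are numbers $v_k\ge0$ with $\sum_{1\le k<T}v_k\le V$ such that*

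$$\mathbb E\big[\delta_k\mathbf 1_{\{p_k\in S\}}\big]\le\kappa\,v_k\operatorname{vol}S \tag{14}$$

*for all Borel sets $S$ and $1\le k<T$. Then*

$$\mathbb EA_T\le C\kappa V\log(2T/V).$$

*In this case, for $0<\varepsilon\le1$, the largest number over all runs of periods $k<T$ with $\varepsilon_k>\varepsilon$ has expectation at most $C\kappa V/\varepsilon$.*

*Proof.* Part (i) follows from Proposition 7 and the Cauchy-Schwarz inequality.

In (ii) and (iii) we have $\kappa\ge1/\operatorname{vol}(PB)$. Below, $r$ ranges over $1,\frac12,\frac14,\dots$. For any $\rho>0$, Proposition 7 gives

$$\sum_{k<T,\ \varepsilon_k>\rho}\varepsilon_k\le C(1+V_T)/\rho. \tag{15}$$

(ii) By (6) and Markov's inequality, the right-hand side of (12) has expectation at most $2\tau V/r+C\kappa T/\tau$. With the best $\tau$, the periods of size $r$ therefore contribute at most $C\sqrt{\kappa TVr}$ to $\mathbb EA_T$.

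Put $r_0=(V/(\kappa T))^{1/3}$, and note that $r_0\le C$. Apply (15) with $\rho=\min\{1,r_0\}$, and sum the preceding bound over $r<2\rho$. We obtain

$$\mathbb EA_T\le CV/r_0+C\sqrt{\kappa TVr_0}\le C(\kappa T)^{1/3}V^{2/3}.$$

(iii) By (6) and (14), $\mathbb E[\delta_kN_{k,r}(p_k)]\le C\kappa v_k$. Hence the right-hand side of (11) has expectation at most $C\kappa V/r$, and the periods of size $r$ contribute at most $C\kappa V$ to $\mathbb EA_T$.

There are at most $1+\log_2(T/V)$ values $r>V/T$. The periods with $\varepsilon_k\le V/T$ contribute at most $V$. Those with $\varepsilon_k>1$ contribute at most $CV$ in expectation, by (15). This proves the first assertion. For the second, sum the bounds $C\kappa V/r$ over $r>\varepsilon$, and use (15) with $\rho=1$ to count the remaining periods. □

**Remark 2.** The hypotheses of (iii) hold in two common situations.

1. We have $p_k=\bar p_k+z$, where $z$ is independent of the process $(\bar p_k)$ and has a density bounded by $\kappa$. The shocks do not depend on $z$, so we may take $v_k=\mathbb E\delta_k$. A single random draw serves for the whole horizon.
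2. Each $p_k$ has a density bounded by $\kappa$, and $\delta_k\le v_k$ for deterministic numbers $v_k$ with sum at most $V$.

**Corollary 3.** *Assume (A1) and (A2), and let $p_k=\bar p_k+z$, where $(\bar p_k)$ is a deterministic bounded sequence. Suppose that*

$$\sum_{k\ge1}\delta_k\log(e+1/\delta_k)<\infty, \tag{16}$$

*where zero shocks contribute zero. Then, for almost every $z\in\mathbb R^n$, every run satisfies $\sum_k\varepsilon_k<\infty$. In particular, every run has finite total cost and converges.*

*Proof.* Restrict $z$ to a ball, and choose $P$ accordingly. Multiply (11) by $r$, sum over the dyadic numbers $r\le1$, and let $T\to\infty$. Since $\sum_r\min\{r,\delta\}\le C\delta\log(e+1/\delta)$, the resulting bound is integrable in $z$, by (6) and (16). It does not depend on the run. The periods with $\varepsilon_k>1$ are covered by (15). □

## 4. Inexact version

Problem (2) can be hard to solve when $g_k$ or $q_k^2(x^k,\cdot)$ is nonconvex. It is enough to secure a fixed fraction of its optimal decrease.

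**Algorithm 2**

Fix $\theta\ge1$. Follow Algorithm 1, but in Step 3 accept any $x^{k+1}\in X$ such that

$$Q_k(x^k)-Q_k(x^{k+1})\ge\frac1\theta\Big(Q_k(x^k)-\inf_XQ_k\Big). \tag{17}$$

For $\theta>1$ such a point always exists, because $Q_k$ is bounded below.

**Theorem 4.** *Theorems 1 and 2 and Corollary 3 hold for Algorithm 2, with constants that also depend on $\theta$.*

*Proof.* Inequality (5) holds for any choice of $x^{k+1}\in X$. The left-hand side of (17) is nonnegative, so (3) follows. By (5), it is also at most $\Delta_k$. Hence $\inf_XQ_k\ge g_k(x^k)-\theta\Delta_k$, which gives (4). The rest of Section 3 uses only (3) and (4). □

## 5. Application: The total adjustment cost of the firm

### 5.1. A firm facing price and technology shocks.

Consider a multi-product version of the firm of [5]. It chooses a production vector $x$ in a bounded set $X$ and sells at prices $p_k$. Its production cost is $g_k-h_k$. The concave part $-h_k$ describes increasing returns, and the entrepreneur replaces it by a tangent approximation at the current size. The part $g_k$ may include congestion and setup costs. Each unit of output needs one worker, and changing the workforce costs

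$$q(x,y)=\sum_{i=1}^n\big(\rho_i^+(y_i-x_i)_++\rho_i^-(x_i-y_i)_+\big),\qquad\rho_i^\pm>0. \tag{18}$$

This quasi distance satisfies Condition 1. Under (A1)–(A3), Theorem 2 and (13) bound the expected total expenditure on hiring and firing.

### 5.2. The three orders are attained.

Take the simplest cost function in [5], a fixed cost plus a constant unit cost, with one product and $X=[0,1]$. Let $p_k\in[-1,1]$ be the margin over the unit cost. Up to an additive constant, $g_k=h_k=0$. We use (18) and $\lambda_k=\lambda$.

**Theorem 5.** *For this firm there is $c>0$, depending only on $\lambda$ and $\rho^\pm$, with the following property. Let $V\ge1$ and $T/V\ge20^4$. For each part of Theorem 2, there is a price process satisfying its hypotheses, with $\kappa=1/2$ in (ii) and (iii), for which the expected total cost of Algorithm 1 from any starting point is at least*

$$\text{(i) }c\sqrt{VT},\qquad\text{(ii) }cV^{2/3}T^{1/3},\qquad\text{(iii) }cV\log(T/V).$$

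*Proof.* The next size is the projection onto $[0,1]$ of $x^k+\lambda p_k/(\rho^\pm)^2$, where the sign is that of $p_k$. Put $c_0=\min\{1,\lambda/(\rho^+)^2,\lambda/(\rho^-)^2\}$.

A *cycle* consists of $m$ periods with a margin $p$ followed by $m$ periods with the margin $-p$, where $m|p|\ge1$. During a cycle the firm travels at least $c_0$. Indeed, either it travels that far in the first half, or it reaches an endpoint and travels that far in the second half. It is therefore enough to count disjoint cycles. Put $v=V/T$.

(i) Let $s=\sqrt v$ and $m=\lceil2/s\rceil\le3/s$. Start with $p_0=s$, and reverse the sign every $m$ periods. Then $V_T\le2sT/m\le V$. The number of cycles is

$$\lfloor T/(2m)\rfloor\ge Ts/12=\sqrt{VT}/12 .$$

(ii) Let $s=v^{1/3}$ and $m=\lceil2/s\rceil$. Draw $p_0$ uniformly from $[-1,1]$. If $s/2\le|p_0|\le s$, reverse the sign every $m$ periods. Otherwise keep the margin constant.

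Every $p_k$ is uniform on $[-1,1]$. The first event has probability $s/2$, so $\mathbb EV_T\le(s/2)(2sT/m)\le V$. The expected number of cycles is at least

$$\frac s2\cdot\frac{Ts}{12}=\frac{V^{2/3}T^{1/3}}{24}.$$

(iii) Draw $p_0$ uniformly from $[-1,1]$, and put $s=|p_0|$. If $s\notin[\sqrt v,1/20]$, keep the margin constant. Otherwise let $m=\lceil2s/v\rceil\le3s/v$. Choose a residue class modulo $m$ uniformly, independently of the sign of $p_0$, and reverse the sign at the periods $k\ge1$ of that class.

Every $p_k$ is uniform on $[-1,1]$, and $\mathbb E[\delta_k\mid p_k]$ is either $0$ or $2s/m\le v$. Thus $\mathbb EV_T\le V$, and (14) holds with $\kappa=1/2$ and $v_k=v$.

For $s\in[\sqrt v,1/20]$ we have $ms\ge2$ and $T/m\ge V/(3s)>6$. The number of complete cycles is then at least

$$\Big\lfloor\frac{T-m}{2m}\Big\rfloor\ge\frac T{4m}\ge\frac V{12s}.$$

Its expectation is at least

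$$\int_{\sqrt v}^{1/20}\frac{V}{12s}\,ds=\frac V{12}\Big(\frac12\log\frac TV-\log20\Big)\ge\frac V{48}\log\frac TV.\qquad\square$$

In a fixed dimension, nonconvex technologies thus produce no worse order in $V$ and $T$ than a linear technology near its break-even price. They can, however, affect the dependence on the amount of noise.

**Remark 3.** An offset uniform on $[0,\sigma]^n$ has $\kappa=\sigma^{-n}$, and this power of $\sigma$ cannot be lowered in Theorem 2(iii). Let $n\ge2$, let $M\ge2$ be an integer, and put $\sigma=1/(11n^2M)$ and $\eta=\sigma M^{1-n}$. Let $X$ consist of the points $(j/(nM),y)$ with $j\in\{0,\dots,M-1\}^{n-1}$ and $0\le y\le1/n$. Define

$$g\big(j/(nM),y\big)=m_jy,\qquad m_j=\sigma\sum_{i=1}^{n-1}j_iM^{-i}.$$

Take $h=0$, $\lambda=1$, the Euclidean distance, and the prices $z\pm2\eta e_n$ with $z\in[0,\sigma]^n$.

The objectives are $5n\sigma$-Lipschitz. So the steps have length at most $10n\sigma<1/(nM)$, and a run stays on its initial segment. For each $z$, some $j$ satisfies $|m_j-z_n|\le\eta$. On that segment, a price reversal is a shock of size $4\eta$, and it drives the firm from one end to the other within $\lceil1/(n\eta)\rceil$ periods. The adjustment per unit of variation is $1/(4n\eta)$, a constant multiple of $\sigma^{-n}$, while $\log(T/V)=O(\log(1/\sigma))$.

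### 5.3. A single product and a single random offset.

The process in Theorem 5(iii) is not a translate of a fixed path. For such translates and one product, counting level crossings removes the logarithm.

**Proposition 9.** *Assume (A1)–(A3). Let $n=1$, let $X$ be a compact interval of length $\ell$, let each $g_k$ be convex, and let each $q_k$ have the form (18). Let $p_k=\bar p_k+z$, where only $z$ is random and its density is bounded by $\kappa$. Then the largest value of $\sum_{k<T}|x^{k+1}-x^k|$ over the runs of Algorithm 1 has expectation at most $\ell(1+\kappa V_T)$.*

*Proof.* At all but countably many points $y\in X$, every $g_k$ and $h_k$ is differentiable. For such a point put $m_k(y)=g_k'(y)-h_k'(y)-\bar p_k$. Then $|m_k(y)-m_{k-1}(y)|\le\delta_k$.

Suppose that $x^k<y<x^{k+1}$. Comparing $x^{k+1}$ with $y$ in (2) gives

$$g_k(x^{k+1})-g_k(y)\le(w^k+p_k)(x^{k+1}-y).$$

By convexity, $g_k'(y)\le w^k+p_k\le h_k'(y)+p_k$, that is, $m_k(y)\le z$. In the same way, a downward crossing of $y$ implies $m_k(y)\ge z$.

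If $y$ is not an iterate, upward and downward crossings alternate. Their number is therefore at most one plus the number of periods $1\le k<T$ for which $z$ lies in the closed interval with endpoints $m_{k-1}(y)$ and $m_k(y)$. This bound does not depend on the run, and its expectation is at most $1+\kappa V_T$. Integrating over $y\in X$ completes the proof. □

### 5.4. Ends.

Suppose that $X$ is compact, $g_0$ is lower semicontinuous, and the hypotheses of Corollary 3 hold. Up to additive constants, $g_k$ converges uniformly on $X$ to a lower semicontinuous function $g_\infty$, and $h_k$ converges uniformly on $2B$ to a convex function $h_\infty$. Also $p_k\to p_\infty$.

For almost every offset, each run converges to some $x^*\in X$, and $\Delta_k\to0$. Passing to the limit in (4) along a subsequence on which $w^k$ converges, we find $w\in\partial h_\infty(x^*)$ such that

$$g_\infty(y)\ge g_\infty(x^*)+\langle w+p_\infty,y-x^*\rangle-b\|y-x^*\|^2\qquad\forall y\in X .$$

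If $X$ and $g_\infty$ are convex, then $x^*$ is a critical point, in the sense of [5], of $f_\infty=g_\infty-h_\infty-\langle p_\infty,\cdot\rangle$, with $g_\infty=+\infty$ outside $X$. If $h_\infty$ has a $\mu$-Lipschitz gradient, then, without any convexity of $X$ or $g_\infty$,

$$f_\infty(x^*)-f_\infty(y)<\xi\,q^2(x^*,y)\qquad\text{for all }y\in X\setminus\{x^*\}\text{ and }\xi>\frac{b+\mu/2}{\alpha^2}.$$

In that case the firm approaches a stationary trap in the sense of [5], at a finite total cost.

## 6. Conclusions

Under (A1)–(A3) and Condition 1, we found the worst-case order in $V$ and $T$ of the total adjustment of the generalized proximal linearized algorithm for three classes of price processes. The upper bounds hold for exact and inexact steps, and they need no regularity of the critical points.

Two questions remain open. For a fixed price path with a random offset and $n\ge2$, we do not know whether the logarithm can be removed, or whether $\sum_k\delta_k<\infty$ can replace (16). Also, our shocks are measured in the Lipschitz seminorm on a fixed feasible set, so moving capacity constraints are not covered.
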